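# The Price of Proxy Causal Learning Without Density Ratios: Minimax Rates for the Conditional Dose-Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Proxy Causal Learning (PCL) of the conditional dose-response, the mean outcome under treatment $a$ among units that received $a'$. Bozkurt et al. (2025a) estimate this curve through a treatment bridge, without forming the density ratio that defines the bridge. Their convergence exponent is a product of two smoothness factors, and they give no lower bound. We determine the best rate that their assumptions allow. The product is unavoidable, as we show with two laws on seven treatment values. Their bound can nevertheless be strictly improved: after retuning, their algorithm attains the minimax rate with an even sample split. The slow term is a fixed power of the minimax rate for the density ratio, and it shrinks polynomially when the ratio is known. This loss persists for a uniformly distributed dose with a Sobolev kernel and strict overlap, where we also find the exact rate.

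## 1 INTRODUCTION

When a confounder $U$ is hidden, the effect of a treatment $A$ on an outcome $Y$ can still be identified from a treatment proxy $Z$ and an outcome proxy $W$ (Miao et al., 2018). One route reweights $Y$ by a *treatment bridge*, a function of $(Z,A)$ whose conditional mean given $(W,A)$ is a density ratio. Building on Kanamori et al. (2009), Bozkurt et al. (2025a) observed that the ratio cancels from the least-squares objective for the bridge. Their Kernel Alternative Proxy (KAP) algorithm therefore needs only ridge regressions.

For the conditional dose-response, the cancellation leaves behind the law of $W$ given $A=a'$. KAP learns this law by an additional regression and passes the result through an ill-posed inversion. In terms of the total sample size $N$, the resulting guarantee contains the term

$$
N^{-\frac{\beta_4-1}{2(\beta_4+1)}\,\min\left\{\frac{\beta_1-1}{\beta_1+p_1},\ \frac{\beta_5-1}{\beta_5+p_3}\right\}} . \tag{1}
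$$

Here $\beta_1,\beta_4,\beta_5\in(1,3]$ measure the smoothness of the first stage, the bridge and the additional regression, and $p_1,p_3$ are capacity parameters. The bound comes from multiplying a regression error by the norm of a regularized inverse, so its product form might be an artifact of the proof. We show that it belongs to the problem. Our contributions are the following.

- We prove that (1) can be improved to $N^{-\frac{\beta_4-1}{2(\beta_4+1)}\cdot\frac{\beta_5-1}{\beta_5}}$, and that no estimator improves it further. Both statements cover the whole parameter range.
- We find the minimax rate $\rho_N$ for the density ratio. The term above equals $\rho_N^{(\beta_4-1)/\beta_4}$, and knowing the ratio always reduces it by a power of $N$.
- We find the exact rate for a continuous dose with uniform design and strict overlap. Not knowing the ratio is polynomially costly there as well.

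Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 describes the estimators. The results are in Section 5 and their proofs are in the Supplementary Materials (S.M.).

## 2 RELATED WORK

Treatment bridges appear in Deaner (2023) and Cui et al. (2024). Wu et al. (2024) fit them for continuous treatments by plugging in a density estimate. The closest result to ours is the upper bound (1), from Section 12.2 of Bozkurt et al. (2025a). Bozkurt et al. (2025b) give doubly robust ratio-free estimators of the population curve. Bozkurt et al. (2026) give neural versions that cover the conditional curve, with upper bounds in terms of projected bridge errors. Singh (2023) bounds the error for the conditional curve when an outcome bridge lies in an RKHS. To our knowledge, there is no earlier minimax lower bound for the conditional dose-response under treatment-bridge assumptions.

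Lower bounds for instrumental regression (Chen and Reiss, 2011; Meunier et al., 2024) concern a right-hand side that is the regression of an observed response. Ours instead depends on a conditional law at a single treatment value. Two-stage kernel analyses typically need a first-stage sample of larger order (Meunier et al., 2024; Baquet and Van Bever, 2026), which turns out to be unnecessary here. Kim and Wang (2026) prove a lower bound for dose-response estimation without hidden confounding.

Our regression lemmas use established techniques (Guo et al., 2017; Fischer and Steinwart, 2020; Li et al., 2022). It is known that a fixed linear functional of a ridge estimate can converge faster than the estimate does in RKHS norm; see, for example, Tuo and Zou (2024). Our third-stage lower bound adapts the usual RKHS-norm construction (Blanchard and Mücke, 2018). The main new ingredients are the proxy models of S.M. (Secs. 8.1–8.3).

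## 3 PROBLEM SETTING AND IDENTIFICATION

Fix $a'\in\mathcal A$. From $N$ independent copies of $(Y,A,Z,W)$, we wish to estimate
$$
f(a)=\mathbb E\big[\,\mathbb E[Y\mid A=a,U]\ \big|\ A=a'\big]
$$
in supremum norm. Conditional laws given $A=a$ are specified for every $a$, and the assumptions below are imposed for every $a$.

**Assumption 3.1 (Proxies).** We have $Y\perp Z\mid U,A$, $\ W\perp Z\mid U,A$ and $W\perp A\mid U$. A square integrable $l(U)$ vanishes if $\mathbb E[l(U)\mid W,A=a]=0$, and also if $\mathbb E[l(U)\mid Z,A=a]=0$. The ratio $p(u\mid a')/p(u\mid a)$ exists and is square integrable.

**Assumption 3.2 (Kernels and noise).** The spaces $\mathcal A,\mathcal W,\mathcal Z$ are Polish. They carry continuous kernels with RKHSs $\mathcal H_A,\mathcal H_W,\mathcal H_Z$ and feature maps $\phi_A,\phi_W,\phi_Z$ bounded by $\kappa$. Moreover, $\mathbb E[Y^2\mid A]\le B$.

The bridge equation is
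$$
\mathbb E[\varphi_0(Z,a)\mid W=w,A=a]=r(w,a):=\frac{p(w\mid a')}{p(w\mid a)}. \tag{2}
$$
Define
$$
\mu(w,a)=\mathbb E[\phi_Z(Z)\mid w,a],\qquad \Psi(a)=\mathbb E[Y\phi_Z(Z)\mid a],\qquad \nu(a)=\mathbb E[\phi_W(W)\mid a],
$$
and $\xi(w,a)=\mu(w,a)\otimes\phi_A(a)$. Let $\Sigma_1,\Sigma_3,\Sigma_4$ be the uncentered covariance operators of $\phi_W(W)\otimes\phi_A(A)$, $\phi_A(A)$ and $\xi(W,A)$, respectively. We keep the indices of Bozkurt et al. (2025a). Fix $\beta_i\in(1,3]$ and $p_i\in(0,1]$, and put $s_i=(\beta_i-1)/2$.

**Assumption 3.3 (Source and capacity).** We have $\mu=C_1(\phi_W\otimes\phi_A)$, $\Psi=C_3\phi_A$ and $\nu=C_5\phi_A$, and (2) has a solution $\varphi_0\in\mathcal H_Z\otimes\mathcal H_A$, where
$$
C_1=D_1\Sigma_1^{s_1},\qquad C_3=D_3\Sigma_3^{s_3},\qquad \varphi_0=\Sigma_4^{s_4}D_4,\qquad C_5=D_5\Sigma_3^{s_5}.
$$
The norm of $D_4$ and the Hilbert–Schmidt norms of $D_1,D_3,D_5$ are at most $B$. For $i=1,3,4$, the $j$-th eigenvalue of $\Sigma_i$ is at most $Bj^{-1/p_i}$.

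Let $\mathcal P$ be the class of laws satisfying these assumptions. For such laws, Theorem 3.4 of Bozkurt et al. (2025a) identifies the curve as
$$
f(a)=\mathbb E[Y\varphi_0(Z,a)\mid A=a]=\langle\varphi_0,\Psi(a)\otimes\phi_A(a)\rangle. \tag{3}
$$
This is the only result of theirs that our proofs use.

**Remark 3.4.** The class $\mathcal P$ is their model, with three adjustments. We drop the fixed tensor factor $\phi_A(a')$ from the bridge, which only rescales constants. We state the integrability of the latent ratio, which their identification proof uses. Finally, we replace their Bernstein condition on $Y-\mathbb E[Y\mid A]$ by a bound on $\mathbb E[Y^2\mid A]$. Our lower bounds have $|Y|\le1$, so they hold under either noise condition.

## 4 METHODS

We split the sample into a fixed number of equal folds. This affects only constants, so in the upper bounds we let each fold have size $N$. Put
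$$
h_{\lambda,1}(x)=\frac1{x+\lambda},\qquad h_{\lambda,2}(x)=\frac1{x+\lambda}+\frac{\lambda}{(x+\lambda)^2}.
$$
The order-$\ell$ ridge regression of $V$ on $X$ is $\hat C=(N^{-1}\sum_iV_i\otimes X_i)\,h_{\lambda,\ell}(\hat\Sigma)$, where $\hat\Sigma=N^{-1}\sum_iX_i\otimes X_i$. We take $\ell=1$ unless stated otherwise.

**Algorithm 4.1 (KAP; Bozkurt et al., 2025a).**

1. On the first fold, regress $\phi_Z(Z)$ on $\phi_W(W)\otimes\phi_A(A)$ with parameter $\lambda_1$, obtaining $\hat C_1$. Set $\hat\xi(w,a)=\hat C_1(\phi_W(w)\otimes\phi_A(a))\otimes\phi_A(a)$.
2. On the second fold $(w_i,a_i)$, let $\hat\xi_i=\hat\xi(w_i,a_i)$ and $\hat\Sigma_4=N^{-1}\sum_i\hat\xi_i\otimes\hat\xi_i$. With the treatment kernel matrices of this fold, compute
$$
\omega=(K_{AA}+N\zeta I)^{-1}K_{Aa'},\qquad \hat g=\frac1N\sum_{i\ne j}\omega_i\,\hat\xi(w_i,a_j),\qquad\hat\varphi=h_{\lambda_2,1}(\hat\Sigma_4)\hat g .
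$$
3. On any fold, regress $Y\phi_Z(Z)$ on $\phi_A(A)$ with $\lambda_3=N^{-1/(\beta_3+p_3)}$, obtaining $\hat C_3$. Return $\hat f(a)=\langle\hat\varphi,\hat C_3\phi_A(a)\otimes\phi_A(a)\rangle$.

For comparison, we use a variant that is handed a ratio.

**Algorithm 4.2 (Ratio plug-in).** Let $\tilde r$ be independent of the first two folds. Run Algorithm 4.1 with $\ell=2$ and $\lambda_1=N^{-1/(\beta_1+p_1)}$ in Step 1, and with $\hat g$ replaced by $N^{-1}\sum_i\tilde r(w_i,a_i)\hat\xi_i$.

## 5 MINIMAX RATES

All $O_p$ statements are uniform over the class. We call $c_N$ a *lower bound* if, for some $c>0$ and all large $N$, every estimator has error at least $c\,c_N$ with probability at least $c$ under some law in the class. Lower bounds assume that $B$ exceeds a constant depending only on the exponents. Define
$$
\rho_N=N^{-\frac{\beta_4(\beta_5-1)}{2(\beta_4+1)\beta_5}},\qquad
\varepsilon_1=N^{-\frac{\beta_1}{2(\beta_1+p_1)}},\qquad
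\varepsilon_3=N^{-\frac{\beta_3-1}{2(\beta_3+p_3)}} .
$$
Since $\frac12\cdot\frac34\cdot\frac23=\frac14$ and $\beta_1>p_1$, there is $c>0$ such that
$$
\varepsilon_1\le N^{-1/4-c}\le N^{-1/4}\le\rho_N. \tag{4}
$$

**Theorem 5.1 (Conditional dose-response).**

i. For all spaces and kernels, Algorithm 4.1 with $\lambda_1=N^{-1/2}$, $\zeta=N^{-1/\beta_5}$ and $\lambda_2=\rho_N^{2/\beta_4}$ satisfies
$$
\|\hat f-f\|_\infty=O_p\Big(N^{-\frac{(\beta_4-1)(\beta_5-1)}{2(\beta_4+1)\beta_5}}+\varepsilon_3\Big)=O_p\big(\rho_N^{(\beta_4-1)/\beta_4}+\varepsilon_3\big).
$$

ii. There are fixed finite spaces and kernels for which $\rho_N^{(\beta_4-1)/\beta_4}$ is a lower bound. This holds even for estimating $f$ at one point, and even if $P_A$, $\mu$ and $\Psi$ are known.

iii. If $p_3\le\min(p_1,p_4)$, there are fixed spaces and kernels for which $\varepsilon_3$ is a lower bound, even if $r$ is known.

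Thus the first term is always sharp. Under the ordering in (iii), the whole rate is the best possible for a theorem covering all kernels. That ordering is natural, because $\Sigma_1$ and $\Sigma_4$ are built from features having $\phi_A$ as a tensor factor. The rate does not involve $\beta_1$, $p_1$ or $p_4$. In particular, it does not deteriorate as $\beta_1\downarrow1$, whereas the exponent in (1) tends to zero.

The next result traces the slow term to the density ratio.

**Theorem 5.2 (Density ratio).**

i. For all spaces and kernels, $r$ can be estimated in $L_2(P_{WA})$ with error $O_p(\rho_N)$. In the setting of Theorem 5.1(ii), $\rho_N$ is a lower bound for this problem.

ii. Suppose $\|\tilde r-r\|_{L_2(P_{WA})}=O_p(\epsilon_N)$ with $0\le\epsilon_N\le1$, and let $\bar\epsilon=\max(\epsilon_N,\varepsilon_1)$. Algorithm 4.2 with $\lambda_2=\bar\epsilon^{\,2/\beta_4}$ satisfies
$$
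\|\hat f-f\|_\infty=O_p\big(\bar\epsilon^{\,(\beta_4-1)/\beta_4}+\varepsilon_3\big).
$$

Estimating the ratio optimally and plugging it in therefore gives the same rate as bypassing it. With the true ratio, $\varepsilon_1$ replaces $\rho_N$, which is a polynomial gain by (4).

The hard laws in Theorem 5.1(ii) involve a rare stratum and rarely assigned treatments. A price remains without these features. Let $\mathcal A$ consist of the circle $\mathbb T=\mathbb R/\mathbb Z$ of doses and a control arm $\tau$, and let $a'=0\in\mathbb T$. For $p\in(0,1)$ and $\alpha=1/(2p)$, take $\mathcal H_A=H^\alpha(\mathbb T)\oplus\mathbb R$, where $\|v\|^2_{H^\alpha}=\sum_j(1+|j|)^{2\alpha}|\hat v_j|^2$. Let $\mathcal W$ have four points and the Kronecker kernel. Let $\mathcal P_{\rm reg}$ contain the laws in $\mathcal P$, with all $\beta_i=\beta$ and all $p_i=p$, such that
$$
P_A=\tfrac12\mathrm{Leb}+\tfrac12\delta_\tau,\qquad p(w\mid a)\ge\tfrac18 .
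$$

**Theorem 5.3 (Continuous dose with strict overlap).** Over $\mathcal P_{\rm reg}$, the curve $f$ can be estimated in supremum norm at the rate
$$
N^{-\frac{(\beta-1)(\beta-p)}{2\beta^2}} .
$$
For the space $\mathcal Z$ and kernel of S.M. (Sec. 8.1), this rate is also a lower bound.

**Comparison of exponents.** When all stages share the parameters $(\beta,p)$, the error is $N^{-e}$ with $e$ as follows. Each row is strictly faster than the one above it.

| Setting | Exponent $e$ | $\beta=2,\ p=\frac12$ |
|---|---|---|
| Earlier upper bound (1) | $\frac{(\beta-1)^2}{2(\beta+1)(\beta+p)}$ | $1/15$ |
| Minimax, worst-case kernels | $\frac{(\beta-1)^2}{2\beta(\beta+1)}$ | $1/12$ |
| Minimax over $\mathcal P_{\rm reg}$ | $\frac{(\beta-1)(\beta-p)}{2\beta^2}$ | $3/16$ |
| Minimax with $r$ known, worst-case kernels | $\frac{\beta-1}{2(\beta+p)}$ | $1/5$ |

The last exponent is attained for every kernel, so knowing $r$ also helps polynomially on $\mathcal P_{\rm reg}$.

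**Why the exponents multiply.** The law of $W$ at $a'$ can be perturbed undetectably by an amount of order $N^{-s_5/\beta_5}$. We place this perturbation in a stratum of probability $\gamma$, where it becomes a relative change $\theta$ with $\gamma\theta\asymp N^{-s_5/\beta_5}$. The bridge transfers this relative change to the rest of the population, and its source condition allows $\theta=\gamma^{s_4}$. Solving for $\theta$ gives the rate. The difficulty is to satisfy (2) exactly at every treatment without violating the other source conditions.

**Comparison with outcome bridges.** If an outcome bridge has bounded RKHS norm, then $f(a)$ is a bounded linear functional of $\nu(a')$ and no amplification occurs (Singh, 2023). Our lower bounds apply to all estimators. Outcome-bridge and doubly robust methods can therefore beat them only under further assumptions.

## 6 CONCLUSION

For the conditional dose-response, the density ratio can be removed from the algorithm, but its estimation error remains in the minimax rate. KAP pays this price and no more. Our results concern a fixed reference treatment, smoothness at most three, and tuning with known exponents. The lower bounds use particular kernels and proxies that are only weakly complete. They leave open faster rates for a specific kernel, such as the Gaussian, or under a quantitative completeness condition.

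---

# Supplementary Materials

Section 7 proves the upper bounds and Section 8 the lower bounds. Constants hidden in $\lesssim$ do not depend on $N$ or on the law.

## 7 PROOFS OF THE UPPER BOUNDS

### 7.1 Ridge Regression Bounds

Let $X$ take values in a separable Hilbert space, with $\|X\|\le K$. Write $\Sigma=\mathbb E[X\otimes X]$, and let $\hat\Sigma$ be its empirical version. The effective dimension $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ is at most $K^2/\lambda$. Eigenvalue decay of order $j^{-1/p}$ gives $\mathcal N(\lambda)\lesssim\lambda^{-p}$. For $0<\lambda\le1$, put
$$
\Xi_s(\Gamma,\Gamma')=\|(\Gamma+\lambda)^s(\Gamma'+\lambda)^{-s}\| .
$$
The Cordes inequality states that $\|P^sQ^s\|\le\|PQ\|^s$ for positive operators and $s\in[0,1]$. It gives $\Xi_s\le\Xi_{s'}^{s/s'}$ for $0\le s\le s'$.

**Lemma 7.1.** We have $\Xi_s(\Sigma,\hat\Sigma)=O_p(1)$ in each of the following cases:

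(a) $s\le1$ and $\mathcal N(\lambda)\lesssim N\lambda$, which holds in particular if $\lambda\ge N^{-1/2}$;

(b) $s\le\frac12$ and $\lambda\ge N^{-c}$ for a fixed $c<1$.

*Proof.* Let $P=\Sigma+\lambda$, $Q=\hat\Sigma+\lambda$ and $\Delta=P-Q$.

(a) As in Guo et al. (2017), write $PQ^{-1}=I+\Delta P^{-1}+\Delta P^{-1}\Delta Q^{-1}$. Then $\Xi_1\le1+d+d^2$ with $d=\lambda^{-1/2}\|P^{-1/2}\Delta\|_{HS}$. Moreover, $\mathbb E d^2\le K^2\mathcal N(\lambda)/(N\lambda)$.

(b) If $\|\Sigma\|\le\lambda$, then $\Xi_{1/2}\le\sqrt2$. Otherwise we use Lemma 17 of Fischer and Steinwart (2020): for $u\ge1$, with probability at least $1-2e^{-u}$,
$$
\|P^{-1/2}\Delta P^{-1/2}\|\le\tfrac43v+\sqrt{2v},\qquad v=\frac{K^2u}{N\lambda}\log\Big(2e\,\mathcal N(\lambda)\frac{\|\Sigma\|+\lambda}{\|\Sigma\|}\Big).
$$
The logarithm is at most $\log(4eK^2/\lambda)$, so $v\to0$ uniformly for each $u$. Hence $P\preceq2Q$ with probability tending to one. ∎

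**Lemma 7.2.** Suppose $\mathbb E[V\mid X]=CX$, $\mathbb E[\|V\|^2\mid X]\le K^2$ and $C=D\Sigma^s$, where $\|D\|_{HS}\lesssim1$ and $\beta=2s+1\in[1,3]$. Let $\hat C$ be the order-$\ell$ ridge estimate.

(a) If $\mathcal N(\lambda)\lesssim\lambda^{-p}$ and $\lambda=N^{-1/(\beta+p)}$, then $\|\hat C-C\|_{HS}=O_p(\lambda^s)$. If also $\beta\le2\ell$, then $\|(\hat C-C)\Sigma^{1/2}\|_{HS}=O_p(\lambda^{\beta/2})$.

(b) If $\beta>1$ and $\lambda=N^{-1/\beta}$, then $\|(\hat C-C)x\|=O_p(\lambda^s)$ for any fixed $x$ with $\|x\|\le K$.

*Proof.* Write $h=h_{\lambda,\ell}$ and $Q=\hat\Sigma+\lambda$. We have $h(x)\le2/(x+\lambda)$ and $1-xh(x)=\lambda^\ell/(x+\lambda)^\ell$. Hence
$$
\hat C-C=-\lambda^\ell CQ^{-\ell}+E,\qquad E=\frac1N\sum_i(V_i-CX_i)\otimes h(\hat\Sigma)X_i .
$$
Let $u\in\{0,\frac12\}$ satisfy $s+u\le\ell$. The bias obeys $\|\lambda^\ell CQ^{u-\ell}\|_{HS}\lesssim\Xi_s(\Sigma,\hat\Sigma)\lambda^{s+u}$. Conditionally on the $X_i$,
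$$
\mathbb E\|EQ^u\|_{HS}^2\le\frac{4K^2\lambda^{2u-1}}N\operatorname{tr}\hat\Sigma Q^{-1},\qquad \mathbb E\|Ex\|^2\le\frac{K^4}{N\lambda}.
$$
By concavity, $\mathbb E\operatorname{tr}\hat\Sigma Q^{-1}\le\mathcal N(\lambda)$.

In (a), $\mathcal N(\lambda)/(N\lambda)\lesssim\lambda^{2s}\le1$, so Lemma 7.1(a) applies. Thus $\|(\hat C-C)Q^u\|_{HS}=O_p(\lambda^{s+u})$. Take $u=0$ for the first claim. For the second, take $u=\frac12$ and use $\Xi_{1/2}=O_p(1)$.

In (b), $1/(N\lambda)=\lambda^{2s}$. Lemma 7.1(a) controls the bias if $\beta\ge2$, and Lemma 7.1(b) does so if $\beta<2$. ∎

### 7.2 Second-Stage Regression

Define the first-stage error and the right-hand side computed with the true ratio:
$$
\Delta_1=\|\hat\xi-\xi\|_{L_2(P_{WA})}\le\kappa\|(\hat C_1-C_1)\Sigma_1^{1/2}\|_{HS},\qquad g_0=\frac1N\sum_ir(w_i,a_i)\hat\xi_i .
$$
Let $Q=\hat\Sigma_4+\lambda$. By Cauchy–Schwarz, for any real numbers $c_i$,
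$$
\Big\|Q^{-1/2}\frac1N\sum_ic_i\hat\xi_i\Big\|^2\le\frac1N\sum_ic_i^2 . \tag{5}
$$

**Lemma 7.3.** Let $N^{-1/\beta_4}\le\lambda\le1$. Suppose that $\Delta_1$ and $\|Q^{-1/2}(g-g_0)\|$ are both $O_p(\lambda^{\beta_4/2})$. Then $\hat\varphi=h_{\lambda,\ell}(\hat\Sigma_4)g$ satisfies $\|\hat\varphi-\varphi_0\|=O_p(\lambda^{s_4})$. If $\ell=2$, it also satisfies $\|\Sigma_4^{1/2}(\hat\varphi-\varphi_0)\|=O_p(\lambda^{\beta_4/2})$.

*Proof.* Put $\xi_i=\xi(w_i,a_i)$, $\bar\Sigma=N^{-1}\sum_i\xi_i\otimes\xi_i$ and $d^2=N^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2$. Markov's inequality, conditionally on the first fold, gives $d=O_p(\lambda^{\beta_4/2})$.

We first show that, for $s\in\{\frac12,s_4\}$,
$$
\Xi_s(\Sigma_4,\hat\Sigma_4)\le\Xi_s(\Sigma_4,\bar\Sigma)\,\Xi_s(\bar\Sigma,\hat\Sigma_4)=O_p(1).
$$
For $s\le\frac12$, use Lemma 7.1(b) together with $\bar\Sigma\preceq2\hat\Sigma_4+2d^2$ and $d^2=O_p(\lambda)$. If $s_4>\frac12$, then $\beta_4>2$. Hence $\lambda\ge N^{-1/2}$ and $\|\bar\Sigma-\hat\Sigma_4\|\le2\kappa^2d+d^2=O_p(\lambda)$. Now use Lemma 7.1(a) and $\Xi_1(\bar\Sigma,\hat\Sigma_4)\le1+\|\bar\Sigma-\hat\Sigma_4\|/\lambda$.

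Since $r=\langle\varphi_0,\xi\rangle$, we have $g_0-\hat\Sigma_4\varphi_0=N^{-1}\sum_i\langle\varphi_0,\xi_i-\hat\xi_i\rangle\hat\xi_i$. By (5) and the hypothesis on $g$,
$$
\|Q^{-1/2}(g-\hat\Sigma_4\varphi_0)\|=O_p(\lambda^{s_4+1/2}).
$$
Finally,
$$
\hat\varphi-\varphi_0=h_{\lambda,\ell}(\hat\Sigma_4)(g-\hat\Sigma_4\varphi_0)-\lambda^\ell Q^{-\ell}\Sigma_4^{s_4}D_4 .
$$
Therefore $\|Q^u(\hat\varphi-\varphi_0)\|=O_p(\lambda^{s_4+u})$ for $u\in\{0,\frac12\}$ with $s_4+u\le\ell$. Both claims follow. ∎

### 7.3 Rates for the Curve and the Ratio

Lemma 7.2(a) gives $\|\hat C_3-C_3\|_{HS}=O_p(\varepsilon_3)$. By (3),
$$
\|\hat f-f\|_\infty\le\kappa^2\big(\|\hat\varphi-\varphi_0\|\,\|\hat C_3\|+\|\varphi_0\|\,\|\hat C_3-C_3\|\big). \tag{6}
$$

**Proof of Theorem 5.1(i).** Apply Lemma 7.2(a) to the first stage with $\beta=p=1$. It gives $\|\hat C_1\|_{HS}=O_p(1)$ and $\Delta_1=O_p(N^{-1/4})$. By (4), $\Delta_1=O_p(\lambda_2^{\beta_4/2})$.

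Let $\Lambda(v,a)=\hat C_1(v\otimes\phi_A(a))\otimes\phi_A(a)$ and $\hat\nu=\sum_i\omega_i\phi_W(w_i)$. Then
$$
\hat g-g_0=\frac1N\sum_j\Lambda\big(\hat\nu-\nu(a'),a_j\big)+\frac1N\sum_j\Lambda\big(\nu(a')-r(w_j,a_j)\phi_W(w_j),a_j\big)-\frac1N\sum_j\omega_j\hat\xi_j .
$$
We bound the three terms in turn.

- The vector $\hat\nu$ is the ridge estimate of $C_5$ evaluated at $\phi_A(a')$. By Lemma 7.2(b), the first term is $O_p(\zeta^{s_5})$.
- We have $\mathbb E[r(W,A)\phi_W(W)\mid A]=\nu(a')$ and $|r|\le\kappa^2\|\varphi_0\|$. Given the first fold, the second term is therefore an average of bounded independent centered vectors. It is $O_p(N^{-1/2})$.
- We have $\omega_j=N^{-1}\langle\phi_A(a_j),(\hat\Sigma_3+\zeta)^{-1}\phi_A(a')\rangle$, with $\hat\Sigma_3$ computed on the second fold. Hence $|\omega_j|\le\kappa^2/(N\zeta)$, and the third term is $O_p(\zeta^{2s_5})$.

Thus $\|\hat g-g_0\|=O_p(\zeta^{s_5})=O_p(\lambda_2^{(\beta_4+1)/2})$. Since $\|Q^{-1/2}\|\le\lambda_2^{-1/2}$, Lemma 7.3 and (6) complete the proof. ∎

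**Proof of the upper bounds in Theorem 5.2.** For (i), repeat the preceding argument with $h_{\lambda_2,2}$ in place of $h_{\lambda_2,1}$, and set $\hat r=\langle\hat\varphi,\hat\xi\rangle$. Then
$$
\|\hat r-r\|_{L_2}\le\|\Sigma_4^{1/2}(\hat\varphi-\varphi_0)\|+\|\hat\varphi\|\Delta_1=O_p(\rho_N).
$$
For (ii), Lemma 7.2(a) with $\ell=2$ gives $\Delta_1=O_p(\varepsilon_1)$. By (5) and Markov's inequality, the plug-in vector $g$ satisfies $\|Q^{-1/2}(g-g_0)\|=O_p(\bar\epsilon)$. Apply Lemma 7.3 and (6). ∎

**Proof of the upper bound in Theorem 5.3.** On $H^\alpha(\mathbb T)$, the operator $\Sigma_3$ multiplies the $j$-th Fourier coefficient by $\frac12(1+|j|)^{-2\alpha}$. The source condition on $C_5$ therefore bounds each $p(w\mid\cdot)$ in $H^{\alpha\beta}$.

On a separate fold, estimate its Fourier coefficients for $|j|\le J=N^{p/\beta}$ by
$$
\frac2N\sum_i1\{w_i=w,\ a_i\in\mathbb T\}\,e^{-2\pi\mathrm ija_i}.
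$$
At every dose, the resulting series has variance $\lesssim J/N$ and squared bias $\lesssim J^{1-2\alpha\beta}=J/N$. Estimate $p(w\mid\tau)$ by twice the frequency of $(w,\tau)$, and clip all estimates to $[\frac18,1]$.

The quotient $\tilde r=\hat p(w\mid a')/\hat p(w\mid a)$ has $L_2$ error $O_p(\epsilon_N)$, where $\epsilon_N=N^{-(\beta-p)/(2\beta)}\ge\varepsilon_1$. Since $\varepsilon_3=\varepsilon_1^{(\beta-1)/\beta}$, Theorem 5.2(ii) gives the rate. ∎

## 8 PROOFS OF THE LOWER BOUNDS

### 8.1 A Pair of Proxy Models

Fix a treatment $\tau\ne a'$, a law $P_A$ and a number $\theta\in(0,\frac12]$. Put $\eta=N^{-2}$. Choose functions on $\mathcal A$ satisfying
$$
0<q\le\tfrac12,\qquad |m|\le\tfrac12,\qquad |x_1|,|x_2|\le4,\qquad |x_3|\le1,
$$
$$
q(\tau)=q(a'),\qquad m(\tau)=x_3(\tau)=0,\qquad mx_3\equiv0 .
$$
Write $1_\tau$ for the indicator of $\{a=\tau\}$. For $\chi=\pm1$, define $P_\chi$ by drawing $A\sim P_A$ and then, given $A=a$, generating the following variables with independent randomizations.

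- **Confounder.** $U=(T,S)\in\{0,1\}\times\{\pm1\}$, with $P(T=1)=q(a)$, $\ \mathbb E[S\mid T=1]=\chi m(a)$ and $\mathbb E[S\mid T=0]=\chi\theta(1-1_\tau)$.
- **Outcome proxy.** $W=(T,R)$. If $T=1$, then $R=S$. If $T=0$, then $R$ copies $S$ with probability $\eta$ and is otherwise a fair sign.
- **Treatment proxy.** $Z=(Z_1,Z_2,Z_3)$. Given $U$, the variables $Z_1,Z_2\in\{\pm4\}$ have means $Tx_1(a)$ and $S\{Tx_2(a)+(1-T)1_\tau\}$. The variable $Z_3$ equals $U$ with probability $\eta$ and is otherwise blank.
- **Outcome.** $Y=S\{Tx_3(a)+(1-T)1_\tau\}$.

We use the Kronecker kernel on $\mathcal W$ and the feature map $\phi_Z(z)=(1,z_1,z_2)$. As in Bozkurt et al. (2025a), kernels need not be characteristic.

Assumption 3.1 holds. Indeed, the conditional independences are built in, every $p(u\mid a)$ is positive, the matrix $p(w\mid u)$ is invertible, and $Z_3$ reveals $U$ with positive probability. For $b=\pm1$, direct calculation gives
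$$
\begin{aligned}
p((1,b)\mid a)&=\tfrac12q\,(1+\chi bm), & \mu((1,b),a)&=(1,\ x_1,\ bx_2),\\
p((0,b)\mid a)&=\tfrac12(1-q)\big(1+\chi b\eta\theta(1-1_\tau)\big), & \mu((0,b),a)&=(1,\ 0,\ b\eta1_\tau),
\end{aligned} \tag{7}
$$
and
$$
\Psi(a)=\big(0,\ 0,\ qx_2x_3+(1-q)1_\tau\big),\qquad f(\tau)=\chi\theta\,(1-q(a')). \tag{8}
$$
In particular, $P_A$, $\mu$ and $\Psi$ do not depend on $\chi$.

Substitute (7) into (2) and separate the even and odd parts in $b$. This shows that
$$
\varphi_0(z,a)=v_0(a)+v_1(a)z_1+\chi v_2(a)z_2
$$
is a bridge provided that $v_2(\tau)=\theta$ and, at every $a$,
$$
v_0=\frac{1-q(a')}{1-q},\qquad v_0+v_1x_1=\frac{q(a')}{q}\,\frac{1-m(a')m}{1-m^2},\qquad v_2x_2=\frac{q(a')}{q}\,\frac{m(a')-m}{1-m^2}. \tag{9}
$$

**Lemma 8.1.** Suppose $N\,\mathbb E[q(A)m(A)^2]\le\frac16$. Then the two laws of the observed sample are at total variation distance at most $\frac12+o(1)$. Consequently, every estimator of $f(\tau)$ has error at least $\theta/2$ with probability at least $\frac14-o(1)$ under one of them.

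*Proof.* Setting $\eta=0$ in the generation of $R$ and $Z_3$ changes each sample law by at most $2N\eta=o(1)$ in total variation.

After this change, the law of $(Y,Z)$ given $(W,A)$ is free of $\chi$. Indeed, if $T=1$, then $W$ reveals $U$. If $T=0$ and $A\ne\tau$, then $(Y,Z)$ does not involve $S$. If $T=0$ and $A=\tau$, then $S$ is fair under both laws.

By (7), the Kullback–Leibler divergence per observation is then
$$
\mathbb E\Big[qm\log\frac{1+m}{1-m}\Big]\le3\,\mathbb E[qm^2].
$$
Pinsker's inequality gives the first claim. By (8), the two values of $f(\tau)$ differ by at least $\theta$. Le Cam's two-point argument gives the second claim (Tsybakov, 2009, Chapter 2). ∎

### 8.2 Seven Treatments: Theorems 5.1(ii) and 5.2(i)

**Step 1: The treatment space.** Let $\mathcal A\subset\mathbb R^6$ consist of the following points, in this order:
$$
0,\quad e_1,\quad e_2,\quad e_3,\quad \tau=e_4-e_2,\quad \bar a=e_1-e_2+e_5,\quad a'=\tau+e_3+e_5+e_6 .
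$$
We call the first four *anchors*, and use the kernel $1+\langle a,\tilde a\rangle$. The points are affinely independent, so $\mathcal H_A$ contains every function on $\mathcal A$. The constant $1$ and the coordinate functions $t_1,\dots,t_6$ form an orthonormal basis.

The space $E_j=\operatorname{span}(1,t_1,\dots,t_j)$ is spanned by the features of the first $j+1$ points. A function $v\in E_3$ is determined by its anchor values through
$$
v(\tau)=2v(0)-v(e_2),\quad v(\bar a)=v(0)+v(e_1)-v(e_2),\quad v(a')=v(0)-v(e_2)+v(e_3). \tag{10}
$$
The middle identity also holds on $E_4$, since $t_4(\bar a)=0$.

Set
$$
\pi_N=(20N)^{-1/\beta_5},\qquad\gamma=\pi_N^{(\beta_5-1)/(\beta_4+1)},\qquad\theta=\gamma^{s_4},
$$
so that $\gamma\theta=\pi_N^{s_5}$. Give mass $\pi_N$ to $\bar a$, mass $\eta$ to $a'$, and equal masses to the other five points. For large $N$, those five masses exceed $\frac1{10}$, and $\eta\le\min(\pi_N,\gamma)$. Define the functions of Section 8.1 as follows.

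| | $0$ | $e_1$ | $e_2$ | $e_3$ | $\tau$ | $\bar a$ | $a'$ |
|---|---|---|---|---|---|---|---|
| $q$ | $\frac12$ | $\frac12$ | $\frac12$ | $\frac12$ | $\gamma$ | $\frac12$ | $\gamma$ |
| $m$ | $0$ | $0$ | $0$ | $0$ | $0$ | $2\gamma\theta$ | $\theta$ |
| $x_1$ | $1$ | $y_1$ | $2$ | $1$ | $0$ | $y_1-1$ | $0$ |
| $x_2$ | $-1$ | $-y_2$ | $-3$ | $-2$ | $1$ | $2-y_2$ | $0$ |
| $x_3$ | $0$ | $0$ | $0$ | $1-\gamma$ | $0$ | $0$ | $0$ |

The numbers $y_1\in[1,3]$ and $y_2\in[2,4]$ are chosen in Step 2. By (10), $x_1,x_2\in E_3$.

**Step 2: An exact bridge.** To satisfy its source condition, we build the bridge without using the features of the rare points $\bar a$ and $a'$. Put $v_0=2(1-\gamma)+(2\gamma-1)t_4$. Define $v_1\in E_3$ and $v_2\in E_4$ by
$$
v_1=\frac{4\gamma-2}{x_1}\ \text{ and }\ v_2=\frac{2\gamma\theta}{x_2}\ \text{ at the anchors},\qquad v_2(\tau)=\theta .
$$
Then (9) holds at the anchors and at $\tau$. It also holds at $a'$, because $x_1(a')=x_2(a')=0$.

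It remains to treat $\bar a$. Let $G_c(y)=(1+y-c)(1+1/y-1/c)$. By (10),
$$
(v_1x_1)(\bar a)=(4\gamma-2)\,G_2(y_1),\qquad (v_2x_2)(\bar a)=2\gamma\theta\,G_3(y_2).
$$
Hence (9) holds at $\bar a$ exactly when
$$
G_2(y_1)=\frac1{1-2\gamma}\Big(1-\gamma-\gamma\,\frac{1-2\gamma\theta^2}{1-4\gamma^2\theta^2}\Big),\qquad G_3(y_2)=\frac{1-2\gamma}{1-4\gamma^2\theta^2}.
$$
Both right-hand sides tend to $1$. For $c\in\{2,3\}$ and $y>0$,
$$
G_c(c)=1,\qquad G_c'(y)=1-\frac1c+\frac{c-1}{y^2}\ge\frac12 .
$$
So $G_c$ takes every value in $[\frac12,\frac32]$ on $[c-1,c+1]$. The required $y_1,y_2$ therefore exist for large $N$, and they do not depend on $\chi$.

**Step 3: The source conditions.** For $F=\Sigma^sD$, call the smallest possible $\|D\|$ the *source norm* of $F$. Consider an operator
$$
\Sigma=\sum_aM_a\otimes\big(\phi_A(a)\otimes\phi_A(a)\big)
$$
on $\mathbb R^d\otimes\mathcal H_A$, with matrices $M_a\succeq0$. If $F=\sum_aM_a\mathbf u_a\otimes\phi_A(a)$, then $F=\Sigma\mathbf u$, where $\mathbf u$ is the function with values $\mathbf u_a$. By Hölder's inequality, for $s\in(0,1]$, the source norm of $F$ is at most
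$$
\|F\|^{1-s}\|\mathbf u\|^s\lesssim\|F\|^{1-s}\max_a|\mathbf u_a|^s . \tag{11}
$$
In particular, if $d=1$, $F\in E_j$, and $M_a\ge M$ at the first $j+1$ points, then the source norm is $\lesssim\|F\|M^{-s}$. We check the operators $C_1,C_3,C_5$ coordinate by coordinate.

*The operator $C_1$.* Here $\Sigma_1$ is a direct sum over $w$ of scalar operators with $M_a=p(w,a)$. By (7), every coordinate of $\mu(w,\cdot)$ is a bounded element of $E_3$, except for $b\eta1_\tau$ when $w=(0,b)$. At the anchors $p(w,a)\gtrsim1$. Also $p((0,b),a)\gtrsim\eta$ everywhere. The source norm is thus $\lesssim1+\eta^{1-s_1}\lesssim1$.

*The operator $C_3$.* By (8), $\Psi=(0,0,(1-\gamma)(t_4-t_3))$. Its coordinates lie in $E_4$, so the source norm is bounded.

*The operator $C_5$.* We have $q=\frac12+(\gamma-\frac12)t_4\in E_4$ and $qm=\gamma\theta t_5\in E_5$. By (7), each $p(w\mid\cdot)$ is the sum of a bounded element of $E_4$, a bounded multiple of $\gamma\theta t_5$, and a term of norm $O(\eta)$. The source norm is
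$$
\lesssim1+\gamma\theta\,\pi_N^{-s_5}+\eta^{1-s_5}\lesssim1 .
$$

*The bridge.* For $\Sigma_4$, we have $M_a=p(a)\,\mathbb E[\mu\mu^\top\mid a]$. At an anchor and at $\tau$, respectively,
$$
M_a=\frac{p(a)}2\begin{pmatrix}2&x_1&0\\x_1&x_1^2&0\\0&0&x_2^2\end{pmatrix},\qquad M_\tau=p(\tau)\operatorname{diag}\big(1,\ 0,\ \gamma+(1-\gamma)\eta^2\big).
$$
The anchor matrices have bounded inverses, because $1\le|x_1|,|x_2|\le4$ there.

Expand $(v_0,v_1,0)$ in the features of the first five points. Since $v_1\in E_3$, the coefficient of $\phi_A(\tau)$ is a multiple of $(1,0,0)$. So (11) applies with bounded $\mathbf u_a$.

The remaining part $(0,0,\chi v_2)$ has norm $\lesssim\theta$, and (11) applies to it with $|\mathbf u_a|\lesssim\theta/\gamma$. The source norm of $\varphi_0$ is therefore $\lesssim1+\theta\gamma^{-s_4}=2$.

All covariance operators have bounded rank and norm, so the eigenvalue conditions hold for any $p_i$. Hence $P_{+1},P_{-1}\in\mathcal P$.

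**Step 4: Conclusion.** For large $N$,
$$
N\,\mathbb E[qm^2]=2N\pi_N(\gamma\theta)^2+N\eta\gamma\theta^2=\tfrac1{10}+o(1)\le\tfrac16 .
$$
Since $\theta\asymp\rho_N^{(\beta_4-1)/\beta_4}$, Lemma 8.1 proves Theorem 5.1(ii).

Next, $r((1,b),\tau)=1+\chi b\theta$. These two cells have the same probabilities under both laws, with total at least $\gamma/10$. The two ratios are thus separated in $L_2$ on these cells by at least $2\theta\sqrt{\gamma/10}\asymp\gamma^{\beta_4/2}\asymp\rho_N$. The same two-point argument proves the lower bound in Theorem 5.2(i). ∎

**Remark 8.2.** The conditional dose-response theorem of Bozkurt et al. (2025a) also lists the existence of an RKHS bridge for the population curve, which its proof does not use. The lower bounds from the sample alone survive this extra requirement.

To see this, append three sign-valued coordinates to $Z$ and to $\phi_Z$. For each $a$, choose their conditional means given $W$ to span the orthogonal complement, in $L_2(p(w\mid a))$, of the existing coordinates of $\mu$. This is possible because $p(w\mid u)$ is invertible. Scale them so that their conditional means given $(U,A)$ are at most $\eta^2$ in absolute value.

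The operator $\Sigma_4$ then becomes block diagonal, with its old block unchanged. The new coordinates of $\mu$ and $\Psi$ have bounded source norms by (11), since every $p(w,a)\gtrsim\eta^2$. The total variation distance changes by $o(1)$. The coordinates of $\mu(\cdot,a)$ now span all functions of $w$, so every bridge equation has an RKHS solution.

### 8.3 A Continuous Dose: Theorem 5.3

Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\psi\le1=\psi(0)$. For a small constant $c_0$, set
$$
J=N^{p/\beta},\qquad\delta=c_0J^{1/2-\alpha\beta},\qquad\sigma=\delta^{1/\beta},\qquad\theta=\delta/\sigma=\sigma^{\beta-1}.
$$
In Section 8.1, take $q\equiv\frac12$, $x_1\equiv1$ and $x_3\equiv0$. On $\mathbb T$, identified with $[-\frac12,\frac12)$, take $x_2=1$ and $m(a)=\delta\psi(Ja)$. At the control arm take $x_2(\tau)=\sigma$ and $m(\tau)=0$. By (7), $p(w\mid a)\ge\frac18$.

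Equations (9) are solved by $v_0\equiv1$, $v_1(\tau)=0$, $v_2(\tau)=\theta$, and
$$
v_1=\frac{m(m-\delta)}{1-m^2},\qquad v_2=\frac{\delta-m}{1-m^2}\qquad\text{on }\mathbb T .
$$
Scaling gives $\|m\|_{H^{\alpha\beta}}\lesssim c_0$. Since $\alpha>\frac12$, both $H^\alpha$ and $H^{\alpha\beta}$ are Banach algebras. For small $c_0$, a Neumann series therefore bounds $v_1,v_2$ in $H^{\alpha\beta}$. By (7) and (8), the coordinates of $\mu$, $\Psi$ and $\nu$ on $\mathbb T$ are also bounded in $H^{\alpha\beta}$.

Each covariance operator splits into a block on $\mathbb T$ and a block at $\tau$. Put $s=(\beta-1)/2$.

*The block on $\mathbb T$.* It has the form $\Sigma=LM$ on $\mathbb R^d\otimes H^\alpha$. Here $L$ multiplies Fourier coefficients by $(1+|j|)^{-2\alpha}$, and $M$ is multiplication by a matrix $M^0+\chi m(a)M^1$. By (7), $M^0$ and $M^1$ are bounded constant matrices, and $M^0$ has bounded inverse. Thus $\Sigma\preceq CL$, which gives the eigenvalue condition.

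For small $c_0$, a Neumann series shows that $M^{-1}$ is bounded on $\mathbb R^d\otimes H^\alpha$. From $L=\Sigma M^{-1}$ we obtain $L^2\preceq C\Sigma^2$. Operator monotonicity of $x\mapsto x^s$ gives $L^{2s}\preceq C^s\Sigma^{2s}$. By Douglas' factorization lemma, $L^s=\Sigma^sD$ with $\|D\|\le C^{s/2}$. The source norm of any $F$ is therefore $\lesssim\|L^{-s}F\|_{H^\alpha}=\|F\|_{H^{\alpha\beta}}$, which is bounded for all the functions above.

*The block at $\tau$.* The operators $\Sigma_1$ and $\Sigma_3$ have bounded inverses there. The operator $\Sigma_4$ is the direct sum of a fixed positive definite $2\times2$ matrix and the scalar $(\sigma^2+\eta^2)/4$. The bridge thus has source norm $\lesssim1+\theta\sigma^{-2s}=2$.

Hence $P_{\pm1}\in\mathcal P_{\rm reg}$. Finally, $N\,\mathbb E[qm^2]\le N\delta^2/J=c_0^2\le\frac16$. Lemma 8.1 gives the lower bound
$$
\theta=\delta^{(\beta-1)/\beta}\asymp N^{-\frac{(\beta-1)(\beta-p)}{2\beta^2}}. \qquad ∎
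$$

### 8.4 Third-Stage Regression: Theorem 5.1(iii)

Let $U,W,Z$ be constant, with $\phi_W=\phi_Z=1$. Then $r=\mu=\nu=\varphi_0=1$ and $\Sigma_1=\Sigma_3=\Sigma_4$.

Let $\mathcal A\subset\ell_2$ consist of $0$ and all vectors that, for some $k$, have exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Give this countable set the discrete topology and the kernel $1+\langle a,\tilde a\rangle$. To define a law $\Pi$, draw an integer $I\ge0$ with $P(I\ge j)=2^{-j}$, and then a uniform element of $\mathcal A$ supported in $\{1,\dots,I\}$. This law has full support and is invariant under coordinate sign changes.

Set $\pi_N=N^{-1/(\beta_3+p_3)}$, $d=\lfloor\pi_N^{-p_3}/2\rfloor$ and
$$
P_A=\pi_N\Pi+\frac{\pi_N}2\sum_{j\le d}(\delta_{e_j}+\delta_{-e_j})+\big(1-(d+1)\pi_N\big)\delta_0 .
$$
The covariance operator is diagonal. The constant function has eigenvalue $1$. The $j$-th coordinate function has eigenvalue in $[\pi_N,2\pi_N]$ for $j\le d$, and at most $2^{-j}$ otherwise. Since $p_3\le\min(p_1,p_4)$, all eigenvalue conditions hold. So do the source conditions for $C_1$, $C_5$ and $\varphi_0$.

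For $\chi\in\{\pm1\}^d$, let $Y\in\{\pm1\}$ have conditional mean
$$
f_\chi(a)=\delta d^{-1/2}\sum_{j\le d}\chi_ja_j,\qquad\delta=c_0\pi_N^{s_3}=c_0\varepsilon_3 .
$$
Then $f=\Psi=f_\chi$, with source norm at most $c_0$. Two sample laws whose indices differ in one sign have Kullback–Leibler divergence $\lesssim N\delta^2\pi_N/d\lesssim c_0^2$. For small $c_0$, their total variation distance is at most $\frac12$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\hat\chi$ has expected Hamming error at least $d/4$ for some $\chi$. This error never exceeds $d$, so it is at least $d/8$ with probability at least $\frac18$.

Evaluating at $a=\chi/\sqrt d$ gives $\|f_\chi-f_{\chi'}\|_\infty\ge2\delta\,\mathrm{Ham}(\chi,\chi')/d$. Given any $\hat f$, let $f_{\hat\chi}$ be a nearest member of the family. Then, for some $\chi$,
$$
\|\hat f-f_\chi\|_\infty\ge\tfrac12\|f_{\hat\chi}-f_\chi\|_\infty\ge\delta/8
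$$
with probability at least $\frac18$. ∎
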